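# Community Detection under Superimposed Stochastic Block Models at the Critical Triangle Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the superimposed stochastic block model, a network is the union of random edges and random triangles, and the observer is not told which edges came from triangles. We determine what this concealment costs when degrees are of order $\sqrt n$, so that generated and incidental triangles are comparable in number. For two communities we find the exact limit of the optimal misclustering rate, outside a null set of parameters. It depends on one signal-to-noise ratio $J$, and the communities can be estimated better than by chance if and only if $J>1$. The ratio $J$ is a weighted average of its values for the classical block model and for the hypergraph model in which triangles are labelled. The weight is given by a variational problem, and we prove that it is discontinuous. Hence two symmetric communities can pass abruptly from detectable to undetectable. This can happen when the number of triangles is *increased*, even if the triangles carry all of the signal.

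## 1 Introduction

Motif-based clustering rests on the belief that the triangles of a network reveal more about its communities than its edge counts do (Benson et al., 2016; Tsourakakis et al., 2017). Paul, Milenkovic and Chen (2018) made this a statistical question by introducing the superimposed stochastic block model (SupSBM). Dyadic edges and triangles are generated independently, and only their union is seen. An observed triangle may therefore be *generated*, or it may be *incidental*, with sides of unrelated origin. Those authors bound the error of higher-order spectral clustering for degrees below $n^{2/5}$ and leave the optimal error open. They compare edges with triangles in a different model, where every origin is disclosed.

Much is now known when origins are disclosed (Gu and Polyanskiy, 2023; Dumitriu and Wang, 2023; Fernandez, Stephan and Zhu, 2026). For projected hypergraphs, Gaudio and Joshi (2023) studied logarithmic degrees, where Bresler, Guo and Polyanskiy (2024) showed that the projection can be undone. Bresler et al. (2025) proved that at degree $n^\delta$ almost all triangles can be identified if $\delta<1/2$ and almost none if $\delta>1/2$. Gong, Li and Xu (2025) and Morgan and Guo (2026) treat additional dyadic edges. We know of no result on the limits of community detection at degree of order $\sqrt n$.

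At that scale, identifying the generated triangles resembles the planted hypergraph matching problem, for which Adomaityte et al. (2022) predicted a discontinuous transition and Villani and Yang (2026) proved recovery bounds. There the false hyperedges are independent. Here they are the triangles of the observed graph.

This paper has two main results. The first is the exact optimal error, and hence the detection threshold, of the two-community SupSBM at the critical density. It is the counterpart of the theorem of Deshpande, Abbe and Montanari (2017) for independent edges. The second is that this error is discontinuous in the parameters, which does not happen for independent edges.

Several known ideas enter the proofs. Lesieur, Krzakala and Zdeborová (2015) observed that Fisher information sets the signal-to-noise ratio for independent observations. We adapt the interpolation method (Montanari, 2005; Coja-Oghlan et al., 2018), its adaptive form (Barbier and Macris, 2019), and a penalization device from viscosity solutions (see Mourrat, 2021). We remove correlations by revealing a little information (Montanari, 2008). We also use the monomer–dimer theory of Heilmann and Lieb (1972) and Alberici and Contucci (2014). The new steps are an interpolation that works on the triangles of a graph, and a reduction of one vertex's label to a Gaussian experiment that needs no decay of correlations among triangles.

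Section 2 defines the model and Section 3 states the results. Appendix A proves the theorems, and Appendix B proves the lemmas used there.

## 2 The superimposed block model at the critical density

Put $p=n^{-1/2}$, $\gamma=n^{-1/4}$ and $N=p\binom n2$. Fix $s,t>0$ and $\alpha,\beta\ge0$, and let $\rho=s+t$. The labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given the labels, dyadic edges and triangles are generated independently with probabilities

$$
p^e_{ij}=sp\,(1+\alpha\gamma\sigma_i\sigma_j),\qquad
p^t_{ijk}=tp^3\big(1+\beta\gamma(\sigma_i\sigma_j+\sigma_j\sigma_k+\sigma_i\sigma_k)\big).\tag{2.1}
$$

The triangle probability takes one value within a community and another otherwise, so this is the two-block SupSBM. In the original model, a pair covered by both a dyadic edge and a triangle is recorded as a double edge. Our results hold for that observation and for the underlying simple graph.

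The average degree is about $\rho\sqrt n$. There are about $tn^{3/2}/6$ generated triangles and $\rho^3n^{3/2}/6$ incidental ones. The optimal misclustering rate is

$$
\mathrm{err}_n=\inf_{\hat\sigma}\ \mathbb E\min_{\varsigma=\pm1}\frac1n\#\{i:\hat\sigma_i\ne\varsigma\sigma_i\}.
$$

Two benchmarks are

$$
J_E=\frac{(\alpha s+\beta t)^2}{\rho},\qquad J_H=\alpha^2s+\beta^2t=J_E+\frac{st(\alpha-\beta)^2}{\rho}.
$$

The first is the signal-to-noise ratio of a classical block model with the same edge probabilities. The second is that of the hypergraph model with disclosed origins.

### 2.1 A variational problem

For a finite measure $\nu$, let $Y_\nu$ be the sum of the points of a Poisson process of intensity $\nu$. For a law $\pi$ on $(0,\infty)$ with finite mean, let $\nu_\pi$ be the image of $rr'\pi(dr)\pi(dr')$ under $(r,r')\mapsto t/(rr')$. Call $\pi$ a *fixed point* if

$$
s+Y_{\nu_\pi}\sim\pi .
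$$

Below, $R,R_1,R_2,R_3$ are independent with law $\pi$. At a fixed point, Mecke's formula for Poisson processes gives

$$
\mathbb E[Rf(R)]=s\,\mathbb Ef(R)+t\,\mathbb Ef\Big(R+\frac{t}{R_1R_2}\Big),\tag{2.2}
$$

and in particular $\mathbb ER=\rho$. Define

$$
\mathcal B(\pi)=\mathbb E[R\log R]-\frac23\,\mathbb E\Big[(R_1R_2R_3+t)\log\Big(1+\frac t{R_1R_2R_3}\Big)\Big],
\qquad
\kappa_\pi=\frac st\big(\rho\,\mathbb E[1/R]-1\big).
$$

Let $\Psi(s,t)$ be the maximum of $\mathcal B$ over fixed points, and let $\kappa(s,t)$ be the largest $\kappa_\pi$ among the maximizers. Since $R\ge s$ and $R$ is not constant, $0<\kappa<1$.

Call $(s,t)$ *regular* if $\Psi(\cdot,t)$ is differentiable at $s$. Theorem 1 shows that $\Psi$ is convex in $s$. For each $t$, all but countably many $s$ are therefore regular.

## 3 Analysis of optimal community detection

### 3.1 The origin of an edge

We begin without communities. Let $G$ be the multigraph formed by Poisson numbers of dyadic edges and triangles, with means $s_np$ per pair and $t_np^3$ per triple, where $(s_n,t_n)\to(s,t)$. Let

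$$
Z(G)=\sum_P t_n^{|P|}s_n^{|G|-3|P|},
$$

summed over families $P$ of edge-disjoint triangles of $G$. For an edge $x$, let $m_x$ be its posterior probability of being dyadic.

**Theorem 1.**

*(a) The maximum defining $\Psi$ is attained, $\Psi$ is convex in $s$, and $N^{-1}\mathbb E\log Z(G)\to\Psi(s,t)$.*

*(b) Let $(s,t)$ be regular. Every subsequence has a further subsequence and a fixed point $\pi$ with $\kappa_\pi=\kappa(s,t)$ such that, for every continuous $f$, the matrix $B_{ij}=\sum_{x\text{ on }ij}f(m_x)$ satisfies*

$$
\big\|B-p\,\mathbb E[Rf(s/R)]\,\mathbf 1\mathbf 1^T\big\|_2=o_P(\sqrt n).
$$

Taking $f(m)=m(1-m)$ shows that the average posterior variance of an edge's origin tends to $(1-\kappa)st/\rho^2$. The prior variance is $st/\rho^2$. Thus $\kappa$ is the fraction of this variance that the graph explains.

### 3.2 The optimal misclustering rate

Let $\xi$ be standard normal with distribution function $\Phi$, and put $g(y)=\mathbb E\tanh(y+\sqrt y\,\xi)$. The main result is the following.

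**Theorem 2.** *Let $(s,t)$ be regular, let*

$$
J=(1-\kappa)J_E+\kappa J_H,\qquad \kappa=\kappa(s,t),
$$

*and let $q$ be the largest solution of $q=g(Jq)$ in $[0,1]$. Then*

$$
\lim_{n\to\infty}\mathrm{err}_n=\Phi\big(-\sqrt{Jq}\,\big).
$$

*In particular, the limit is below $1/2$ if and only if $J>1$.*

If $\alpha=\beta$, the optimal error equals that of a classical block model, although the graph has a large excess of triangles. If $\alpha\ne\beta$, then $J_E<J<J_H$. Higher-order structure then strictly lowers the detection threshold, and concealing origins strictly raises it.

### 3.3 A discontinuous transition

**Theorem 3.** *There is $s_0>0$ such that for $s<s_0$ and $t\in[1/2,3]$, either $\kappa(s,t)\ge0.99$ or $\kappa(s,t)\le0.9$. The first case holds for $t\le0.9$ and the second for $t\ge2.8$.*

*For almost every $s<s_0$, any pair $\alpha\ne\beta$ can consequently be multiplied by a constant so that the following holds for some $c>0$. There are regular points $(s,t_1)$ and $(s,t_2)$, with $t_1<t_2$ arbitrarily close, at which the limiting errors are at most $1/2-c$ and exactly $1/2$, respectively.*

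This includes $\alpha=0$, where only triangles carry signal. An arbitrarily small increase in their density can then make the communities undetectable, because their edges can no longer be told from the dyadic noise.

### 3.4 Remarks

Since $\mathbb P(R=s)=e^{-\rho^2}$ and $\operatorname{Var}R=t^2(\mathbb E[1/R])^2\le t^2/s^2$, we have

$$
1-\rho^3/t\le\kappa\le t/(\rho s^2).
$$

For fixed $s/t$, the weight $\kappa$ therefore runs from $1$ to $0$ as $\rho$ runs from $0$ to $\infty$. The critical scale contains the whole passage between the two benchmarks.

The number of triangles on an edge is asymptotically $D\sim\mathrm{Poisson}(\rho^2)$ if the edge is dyadic, and $D+1$ otherwise. An entry of the triangle motif matrix thus explains the fraction $\frac st\big(\rho\,\mathbb E[(s+tD/\rho^2)^{-1}]-1\big)$ of the variance. This is strictly less than $\kappa$, by Jensen's inequality conditional on the number of points in $Y_{\nu_\pi}$.

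## 4 Conclusion and future directions

At the critical density, one constant $\kappa(s,t)$ measures what triangles add to edges, and this constant can jump. Our optimal estimator uses the parameters and takes exponential time. It remains open whether an efficient method can match it near the jump. If none can, concealing origins creates a computational gap for two symmetric communities. Irregular parameters, more communities and larger motifs are not treated here.

## Appendix A

Write $h=1/\log n$, $\Lambda(x)=x\log x$ and $\phi_a(x)=\Lambda(x+a)-\Lambda(x)$. Constants $c,C$ may change from line to line.

### Proof of Theorem 1

**Step 1: marked models.** An *atom* $x=(e,w,K)$ is an edge on the pair $e$, with a weight $w$ and a set $K\subseteq[n]$ of vertices that it *permits*. Let

$$
\mathfrak m=(1-\tau)\,\mu\otimes\delta_{[n]}+h^{-1}\omega\otimes\mathsf U .
$$

Here $\mu$ is a law with compact support in $(0,\infty)$, $\omega$ is a measure of mass $\tau$, and $\mathsf U$ includes each vertex independently with probability $h$. The two terms describe *ordinary* and *restricted* atoms, and this type is observed. Throughout, all weights exceed a fixed $w_0>0$ and the moments of $\omega$ are uniformly bounded.

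Dyadic atoms fall on each pair with Poisson intensity $pw\,\mathfrak m$. Triangles fall on each triple at rate $t_np^3$. Each side of a triangle gets an independent mark from $\mathfrak m$ restricted to sets containing the opposite vertex, which is a probability measure. We observe only the collection $G$ of atoms. The theorem concerns $\tau=0$ and $\mu=\delta_{s_n}$.

A *candidate* is a triangle of atoms, each permitting the opposite vertex. Put

$$
Z(G)=\sum_Pt_n^{|P|}\prod_{x\text{ unused by }P}w_x ,
$$

summed over families of disjoint candidates. The law of $G$ has density proportional to $Z$ with respect to the Poisson law $\mathbb Q$ of intensity $p\mathfrak m$ per pair. The summands are proportional to the posterior probabilities of $P$.

A *cherry* $c$ on $e=ij$ with apex $k$ is a pair of atoms on $ik$ and $jk$ that permit $j$ and $i$, respectively. Put $y_c=t_nZ(G-c)/Z(G)\le t_n/w_0^2$. Then

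$$
\frac{Z(G+x)}{Z(G)}=w+Y_{e,K},\qquad Y_{e,K}=\sum_{c\text{ on }e,\ \text{apex in }K}y_c .
$$

Write $Y_e=Y_{e,[n]}$ and $Y=Y_{12}$. The expected number of $r$-tuples of distinct atoms on given pairs, permitting given vertices, is $O(p^r)$. Hence the number of cherries on $e$ has bounded moments, which gives all the uniform integrability needed below.

Mecke's formula under $\mathbb Q$ gives, for ordered $r$-tuples $A$ of distinct atoms,

$$
\mathbb E\sum_{A\subseteq G}f(A,G)=p^r\int\mathbb E\Big[\frac{Z(G+A)}{Z(G)}f(A,G+A)\Big]dA,\tag{A.1}
$$

where $dA$ sums over pairs and integrates marks against $\mathfrak m$. Suppose $G'$ is obtained by adding independent Poisson dyadic atoms, possibly forgetting part of the marks, with weights updated to the new dyadic intensities. Comparing (A.1) for $G$ and $G'$ with $r=1$ gives

$$
Y_e(G')=\mathbb E[Y_e(G)\mid G'].\tag{A.2}
$$

Both identities remain valid when weights depend on the pair.

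If $\mathfrak m$ moves in a vertex-symmetric direction $\mathfrak m'$ with $\mathfrak m'(K\ni k)=0$, the derivative of $N^{-1}\mathbb E\log Z$ is

$$
\int\mathbb E\Lambda(w+Y_{12,K})\,d\mathfrak m'.\tag{A.3}
$$

To see this, differentiate $\mathbb E\log Z=\mathbb E_{\mathbb Q}\Lambda(Z)/\mathbb E_{\mathbb Q}Z$ using $\Lambda(Zr)-\Lambda(Z)=Z\Lambda(r)+(r-1)\Lambda(Z)$ with $r=w+Y_{e,K}$. The integral $\int(r-1)\,d\mathfrak m'$ is deterministic, so the last term cancels the derivative of the denominator.

Let $F=N^{-1}\mathbb E\log Z-h^{-1}\int\Lambda\,d\omega$. Write $G^b$, $Y^b$ and $F(b)$ for the model with $\mu$ shifted by $b$. With $S\sim\mu$ independent of the rest,

$$
F'(b)=(1-\tau)\,\mathbb E[1+\log(S+b+Y^b)].
$$

This is bounded, and it is nondecreasing by (A.2). Call a sequence of models *stable* if $\tau$ stays away from $1$ and $F'(h)-F'(-h)\to0$. For $b<b'$, (A.2) gives

$$
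F'(b')-F'(b)\ge(1-\tau)\,\mathbb E[z-1-\log z],\qquad z=\frac{S+b+Y^b}{S+b+Y^{b'}}.\tag{A.4}
$$

So in a stable sequence $Y^{\pm h}-Y\to0$ in $L^2$.

**Lemma 1.** *In a stable sequence, the variables $Y_e$ for any fixed finite set of pairs are asymptotically independent.*

**Lemma 2.** *In a stable sequence, let $A$ consist of one ordinary atom on each edge of a fixed planar bipartite graph, with independent weights of law $\mu$. Then $Z(G+A)/Z(G)-\prod_{x\in A}(w_x+Y_{e_x})\to0$ in probability.*

**Step 2: cherries are Poisson.** Let $\bar\pi=(1-\tau)\,\mathrm{Law}(S+Y)+\omega$. Apply (A.1) to $r$ cherries on $12$ with distinct apexes. They form a copy $A$ of $K_{2,r}$, and

$$
\mathbb E\sum_{c_1,\dots,c_r}\prod_lf(y_{c_l})=(1+o(1))\,\mathbb E\Big[\frac{Z(G+A)}{Z(G)}\prod_lf\Big(t_n\frac{Z(G+A-c_l)}{Z(G+A)}\Big)\Big].
$$

With high probability a restricted atom of $A$ lies in no candidate, so it contributes the factor $w$. In a stable sequence, Lemmas 1 and 2 then show that the right side is $(\int f\,d\nu_{\bar\pi})^r+o(1)$ for continuous $f$. Repeated apexes contribute $O(p)$. By the method of factorial moments,

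$$
(y_c)_{c\text{ on }12}\text{ is asymptotically Poisson with intensity }\nu_{\bar\pi}.\tag{A.5}
$$

**Step 3: interpolation.** Fix $\mu$, take $w_0$ strictly below its support, and take $C_0$ large. Let $\mathcal V$ consist of the measures on $[0,t/w_0^2]$ with mass at most $C_0^2$ and first moment $t$, ignoring atoms at $0$. Put $\pi_\nu=\mathrm{Law}(S+Y_\nu)$. Let $\mathcal P$ consist of the laws on $[w_0,\infty)$ with mean at most $C_0$ and $\mathbb Ee^R\le C_1$, where $C_1$ is large enough that every $\pi_\nu\in\mathcal P$. Both sets are compact and convex. Define

$$
\psi(\nu)=\mathbb E\Lambda(S+Y_\nu),\qquad\langle\pi,\nu\rangle=\int\mathbb E\phi_y(R)\,\nu(dy),\qquad\Gamma(\pi)=\tfrac13\mathbb E\phi_t(R_1R_2R_3),
$$

$$
\mathcal H(\pi)=\Gamma(\pi)+\min_{\nu\in\mathcal V}\big[\psi(\nu)-\langle\pi,\nu\rangle\big].
$$

The derivative of $\psi$ at $\nu$ is $\langle\pi_\nu,\cdot\rangle$. Since $\Lambda''(x)=\int_0^\infty e^{-\theta x}d\theta$, its second derivative in a direction $\dot\nu$ is

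$$
\int_0^\infty\theta^{-2}\,\mathbb Ee^{-\theta(S+Y_\nu)}\Big(\int(1-e^{-\theta y})\,\dot\nu(dy)\Big)^2d\theta .
$$

Thus $d(\nu',\nu)=\psi(\nu')-\psi(\nu)-\langle\pi_\nu,\nu'-\nu\rangle$ is positive unless $\nu'=\nu$.

At a fixed point, meaning $\pi=\pi_{\nu_\pi}$, the minimum in $\mathcal H(\pi)$ is therefore attained only at $\nu_\pi$. Let $I$ be the second expectation in the definition of $\mathcal B$. Then $\Gamma(\pi)=I/3+t\,\mathbb E\log R$ and $\langle\pi,\nu_\pi\rangle=I+t\,\mathbb E\log R$. So $\mathcal H=\mathcal B$ at fixed points.

Now increase $\omega$ by $\pi\,d\tau$, with $\pi\in\mathcal P$. By (A.3),

$$
\frac{dF}{d\tau}=h^{-1}\mathbb E[\Lambda(R+Y_{12,K})-\Lambda(R)]-\mathbb E\Lambda(S+Y)
=\mathbb E\sum_c\phi_{y_c}(R)-\mathbb E\Lambda(S+Y)+O(h),
$$

where $K\sim\mathsf U$. This is always bounded. In stable sequences, (A.5) gives

$$
dF/d\tau=\langle\pi,\nu_{\bar\pi}\rangle-\psi(\nu_{\bar\pi})+o(1).\tag{A.6}
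$$

At $\tau=1$, candidates with weights $w_1,w_2,w_3$ have mean measure $\frac N3(w_1w_2w_3+t)\,\omega^{\otimes3}$ to leading order. Only a fraction $O(h)$ of them share an atom with another. The quantity $\log Z-\sum_x\log w_x$ lies between the sums of $\log(1+t_n/(w_1w_2w_3))$ over isolated candidates and over all candidates. Also $\mathbb E\sum_x\log w_x=N\int(w/h+t+o(1))\log w\,d\omega$. Hence $F=\Gamma(\omega)+o(1)$ at $\tau=1$.

Let $F_0$ denote the value at $\tau=0$, and fix a small $\eta>0$.

*Lower bound.* Take $\omega=\tau\pi$ and a shift $b\in[0,\eta]$. Since $F'$ is bounded and monotone, $F'(b+h)-F'(b-h)\le\sqrt h$ outside a set of $(\tau,b)$ of measure $O(\sqrt h)$. Integrate (A.6) over $\tau\le1-\eta$ and average over $b$. The shift and the remaining values of $\tau$ cost $O(\eta)$. This gives $F_0\ge\mathcal H(\pi)-O(\eta)-o(1)$.

*Upper bound.* Let $\hat F=\max_b[F(b)-b^2/\eta]$ over a small fixed interval around $0$. A maximizer has $|b|=O(\eta)$, and $\hat F=F+O(\eta)$. At a maximizer, convexity gives

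$$
h[F'(b+h)-F'(b-h)]\le F(b+2h)+F(b-2h)-2F(b)\le8h^2/\eta ,
$$

so the shifted model is stable while $\tau\le1-\eta$.

Build $\omega$ in steps of length $\varepsilon$. At time $\tau$, choose a maximizer, let $\nu_\tau=\nu_{\bar\pi}$ for that model, and add $\varepsilon\pi_{\nu_\tau}$ to $\omega$. For fixed $n$ the derivative of $F$ is uniformly continuous. So if $\varepsilon=\varepsilon_n$ is small enough, (A.6) shows that $\hat F$ changes by at least

$$
\varepsilon\big[\langle\pi_{\nu_\tau},\nu_\tau\rangle-\psi(\nu_\tau)-O(\eta)-o(1)\big].
$$

The steps with $\tau>1-\eta$ cost $O(\eta)$ in total. Let $\omega_1=\int_0^1\pi_{\nu_\tau}d\tau$, and let $\nu^*$ attain the minimum in $\mathcal H(\omega_1)$. Summing the steps gives

$$
F_0\le\mathcal H(\omega_1)-\int_0^1d(\nu^*,\nu_\tau)\,d\tau+O(\eta)+o(1).
$$

The two bounds show that $F_0\to\max\mathcal H$. They also show that the last integral vanishes as $n\to\infty$ and $\eta\to0$ slowly. Along a subsequence, $\nu^*\to\nu$ and hence $\nu_\tau\to\nu$ in measure. By (A.5), $\bar\pi\to\pi_\nu$ in measure as well, so $\nu=\nu_{\pi_\nu}$. Thus $\lim\omega_1=\pi_\nu$ is a fixed point maximizing $\mathcal H$. Convexity in $s$ passes to the limit, which proves (a).

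**Step 4: regular points.** Take $\tau=0$ and $\mu=\delta_{s_n}$. Derivatives of convergent convex functions converge at points where the limit is differentiable. So at a regular point the sequence is stable. By (A.5), every subsequential limit $\pi$ of $\mathrm{Law}(s+Y)$ is a fixed point, and $1+\mathbb E_\pi\log R=\partial_s\Psi$.

To identify $\kappa_\pi$, consider $\mu_\delta=(1-\delta)\delta_s+\delta\,\delta_{s+a}$ with $a>0$. This model is obtained from $G$ by colouring a fraction $\delta$ of the atoms and adding coloured dyadic atoms. Forgetting colours then gives $G^{a\delta}$. By (A.2), (A.3) and concavity of $\phi_a$,

$$
\mathbb E\phi_a(s+Y)-o(1)\le\partial_\delta F\le\mathbb E\phi_a(s+Y^{a\delta})+o(1).
$$

By (A.4) and regularity, the two ends agree as $n\to\infty$ and then $\delta\to0$. Hence the right derivative of $\max\mathcal H_\delta$ at $\delta=0$ is $\mathbb E_\pi\phi_a(R)$.

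This derivative also equals $\max_{\pi'}\mathbb E_{\pi'}\phi_a(R)$, over maximizing fixed points $\pi'$. Indeed $\psi_\delta(\nu)=\psi(\nu)+\delta\,\mathbb E\phi_a(s+Y_\nu)$. For the lower bound, evaluate $\mathcal H_\delta$ at $\pi'$; the inner minimizer tends to $\nu_{\pi'}$. For the upper bound, take maximizing fixed points $\pi_\delta$ of $\mathcal H_\delta$, which converge along a subsequence to some $\pi'$. Then insert the inner minimizer of $\mathcal H(\pi_\delta)$, which also tends to $\nu_{\pi'}$.

The same lower bound, applied to shifts of either sign, gives $1+\mathbb E_{\pi'}\log R=\partial_s\Psi$ for every $\pi'$. Uniformly in $r\ge s$,

$$
\phi_a(r)=a(1+\log r)+a^2/(2r)+O(a^3).
$$

Letting $a\to0$ gives $\mathbb E_\pi[1/R]=\max_{\pi'}\mathbb E_{\pi'}[1/R]$, that is, $\kappa_\pi=\kappa$.

We have shown that $\mathbb E[1/(s_n+Y)]$ has this limit along every sequence $(s_n,t_n)\to(s,t)$. A diagonal argument then shows that $\kappa$ is continuous on the set of regular points.

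**Step 5: the spectral bound.** We have $m_x=s_nZ(G-x)/Z(G)$. Let $M_{ij}=B_{ij}/p-\mathbb E[Rf(s/R)]$ off the diagonal, and $M_{ii}=0$. By (A.1) and Lemmas 1 and 2, the expected product of $B_e/p$ over any $l$ edges of a six-cycle tends to $\mathbb E[Rf(s/R)]^l$. So six-cycles contribute $o(n^6)$ to $\mathbb E\operatorname{tr}M^6$.

The closed walks with $v\le5$ vertices and $l$ distinct edges contribute $O(n^vp^{l-6})$. Here $l\ge v-1$, and $l\ge5$ if $v=5$, so this is $O(n^{11/2})$. Hence $\|M\|_2=o_P(n)$. ∎

### Proof of Theorem 2

We use Poisson numbers of *objects* (dyadic edges and triangles) with means (2.1), and allow all four parameters to vary with $n$ and converge. This covers the Bernoulli model, because $-\log(1-p^e_{ij})$ and $-\log(1-p^t_{ijk})$ again have the form (2.1).

A pair is *multiple* if several objects cover it. The *coarse* data are the simple graph. The *fine* data also list the objects covering each multiple pair. The observation with double edges lies between the two. We prove the lower bound for fine data and the upper bound for coarse data. Steps 1–3 apply to both.

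**Step 1: side information.** Reveal each label independently with probability $\epsilon\in(0,1)$. Put $\bar u=n^{0.9}$. For each sign $\varsigma$, generate Poisson *probes* over the time interval $[0,2\bar u]$:

- a vertex $j$ is probed at rate $sp(1+\alpha\gamma\varsigma\sigma_j)$;
- a pair $e=jk$ is probed at rate $p^3t_e^\varsigma$, where $t_e^\varsigma=t\big(1+\beta\gamma(\sigma_j\sigma_k+\varsigma\sigma_j+\varsigma\sigma_k)\big)$.

One unit of time imitates the objects through a new vertex with label $\varsigma$. Add every pair probe to the graph as a dyadic edge. This changes $s$ and $\alpha$ by $o(1)$. Let $\mathcal D_u$ consist of the graph data, the revealed labels, and the probes up to time $u$ with their signs.

Fix a vertex $v$, and let $V=[n]\setminus\{v\}$. Define $\mathcal F_u$ like $\mathcal D_u$, using only labels, objects and probes inside $V$. Let $\mathcal E$ be the resulting simple graph. Let $X_e$ count the dyadic edges on $e$ other than revealed probes, and put

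$$
m_e=\mathbb E[X_e\mid\mathcal F_u],\qquad x_j=\mathbb E[\sigma_j\mid\mathcal F_u].
$$

Given the labels, $X_e$ has mean $ps_e$ with $s_e=s+o(1)$. Each edge that it counts is an original edge or a future probe, in proportion to the rates. So the conditional probe rates given $\mathcal F_u$ are

$$
\lambda_j^\varsigma=sp(1+\alpha\gamma\varsigma x_j),\qquad\lambda_e^\varsigma=p^2\,\mathbb E[X_et_e^\varsigma/s_e\mid\mathcal F_u].\tag{A.7}
$$

Put $b_e=(\lambda_e^++\lambda_e^-)/(2p^2)=(t/s+o(1))m_e$.

**Lemma 3.** *There are times $u=u_n$ with the following properties.*

*(a) Given $\mathcal F_u$, the probes in $(u,u+1]$ are Poisson with rates (A.7), up to expected total variation $o(1)$.*

*(b) $\sum_e\mathbb E\big|\mathbb E[X_e\mid\mathcal F_u,\sigma]-m_e\big|=o(N)$.*

*(c) $\mathbb E\big(\mathbb E[\sigma_j\mid\mathcal F_{u+1}]-x_j\big)^2\to0$.*

*(d) Along subsequences as in Theorem 1(b), for every Lipschitz $f$, in probability,*

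$$
\max_{a\in[-1,1]^V}\frac1n\sum_j\Big|p\sum_{k:\,jk\in\mathcal E}f(b_{jk})a_k-\mathbb E[Rf(t/R)]\,\frac1n\sum_ka_k\Big|\to0.\tag{A.8}
$$

**Step 2: the experiment at $v$.** The squared total variation distance between Poisson processes with rates $\lambda,\lambda'$ is at most $\sum(\lambda-\lambda')^2/\lambda$. We make two changes, each altering the joint law of labels and data by $o(1)$. Posterior means then change by $o(1)$ in $L^1$.

First, delete the probes inside $V$ with sign $\sigma_v$ and time in $(u,u+1]$. They affect $\mathcal D_u$ only as dyadic edges, so the sum above is $O(n^2p^5)=o(1)$. The objects through $v$, with $v$ erased, have exactly the law of the deleted probes. Let them take their place, and call them *link objects*. The system on $V$ now has the law used to define $\mathcal F$, and it is independent of $\sigma_v$.

Second, set $\alpha=\beta=0$ for probes containing $v$. Their expected number is $O(n^{0.4})$, so the sum is $O(n^{0.4}\gamma^2)=o(1)$. The revealed ones are now independent noise. With high probability they share no pair with another object, so they can be discarded. The unrevealed ones add a constant $o(p)$ to the rate of each edge $vj$.

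If $\sigma_v$ is not revealed, $\mathcal D_u$ now amounts to $\mathcal F_u$ and the *link data*. The coarse link data are the set of vertices covered by link objects. The fine link data also list the link objects that overlap another or lie on a multiple pair.

By Lemma 3(a), given $\mathcal F_u$ and $\sigma_v=\varsigma$, the link objects are asymptotically Poisson. We may replace their rates by the case $\zeta=\varsigma$ of

$$
P_\zeta:\qquad\tilde sp\,e^{\zeta\alpha\gamma x_j}\ \text{ for }j,\qquad p^2b_{jk}\,e^{\zeta\beta\gamma(x_j+x_k)}\ \text{ for }jk,
$$

for a suitable $\tilde s\to s$. For vertices, the rates change by $o(p\gamma)$, which is negligible. For pairs, let $\eta_e$ be the conditional mean, given $\mathcal F_u$, of the absolute difference in Lemma 3(b). Then $|\mathbb E[X_e\sigma_j\mid\mathcal F_u]-m_ex_j|\le\eta_e\le2m_e$. By (A.7), the rates change by at most $Cp^2\gamma(\eta_e+o(1)m_e)$. The resulting sum is at most $Cn^{-3/2}\sum_e(\eta_e+o(1)m_e)=o_P(1)$.

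**Lemma 4.** *Let $\mathcal E,b,x$ be deterministic and satisfy (A.8) for a fixed point with $\kappa_\pi=\kappa$. Suppose that $b_e\le C$, degrees are $O(\sqrt n)$, codegrees are $O(n^{1/4})$, and $O(n)$ pairs are designated multiple. Suppose that $|x_j|\le1$, $n^{-1}\sum x_j\to0$ and $n^{-1}\sum x_j^2\to Q$. Then, for either kind of link data, half the log-likelihood ratio of $P_1$ to $P_{-1}$ converges under $P_{\pm1}$ to a normal law with mean $\pm JQ$ and variance $JQ$.*

These hypotheses hold in probability along subsequences. The bound on $b_e$ follows from $\mathbb E\sum_e(X_e-5)_+=O(n^2p^6)$. Degrees, codegrees and multiple pairs are controlled by moment bounds. Finally, $\mathbb E(\sum x_j)^2\le n$ by Jensen's inequality.

**Step 3: self-consistency.** We have $g(y)=\mathbb E\tanh^2(y+\sqrt y\,\xi)$. This function is increasing and strictly concave, with $g(0)=0$ and $g'(0)=1$ (Deshpande, Abbe and Montanari, 2017). Hence

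$$
g_\epsilon(Q)=\epsilon+(1-\epsilon)g(JQ)
$$

has a unique fixed point $q_\epsilon$, and $q_\epsilon\downarrow q$ as $\epsilon\downarrow0$. Moreover $q$ is continuous in $J$, and $q>0$ exactly when $J>1$.

Let $x_j^+=\mathbb E[\sigma_j\mid\mathcal D_u]$, and let $Q$ and $Q^+$ be the averages of $x_j^2$ and $(x_j^+)^2$. Lemma 4 gives

$$
\mathbb E[(x_v^+)^2\mid\mathcal F_u]=g_\epsilon(Q)+o_P(1).
$$

After Step 2, $\mathcal D_u$ lies between $\mathcal F_u$ and $\mathcal F_{u+1}$ enlarged by independent variables. So $Q^+-Q\to0$ in probability, by Lemma 3(c).

In the unmodified model, exchangeability gives $\mathbb E[(x_v^+)^2f(Q^+)]=\mathbb E[Q^+f(Q^+)]$. Taking $f(Q)=Q-g_\epsilon(Q)$ yields $\mathbb Ef(Q)^2\to0$, so $Q\to q_\epsilon$. By Lemma 4 again, the Bayes error for one label given $\mathcal D_u$ tends to

$$
(1-\epsilon)\,\Phi\big(-\sqrt{Jq_\epsilon}\,\big).\tag{A.9}
$$

**Step 4: lower bound.** Choose the parameters before probing so that the graph after probing has the law of the given model. Take any estimator, and choose its global sign to agree with most of the revealed labels. The revealed set is independent of the graph and labels. So the fraction of wrong labels is now the misclustering rate plus $o_P(1)$. Its expectation is asymptotically at least (A.9). Let $\epsilon\to0$.

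**Step 5: upper bound.** The case $\alpha=\beta=0$ is trivial, so assume $\alpha s+\beta t>0$. Set aside a set $V_2$ of $\lfloor\delta n\rfloor$ vertices, and let $V_1$ be the rest. Within $V_1$, triangles with one vertex in $V_2$ act as dyadic edges of rate

$$
tp^3\Big(|V_2|(1+\beta\gamma\sigma_j\sigma_k)+\beta\gamma(\sigma_j+\sigma_k)\sum_{w\in V_2}\sigma_w\Big).
$$

Dropping the last term costs $O(\sqrt\delta)$ in total variation, since $n^2(p^3\gamma)^2\delta n/p=\delta$. Add independent edges at a rate at most $\delta p$, chosen to make the limiting parameters on $V_1$ regular. The resulting signal-to-noise ratio tends to $J$ as $\delta\to0$, because $\kappa$ is continuous on regular points.

We now simulate the side information on $V_1$. Guess the revealed labels uniformly, and draw probes with $\alpha=\beta=0$. Given labels and graph, the log-likelihood ratio of true to simulated probes has mean and variance $O(\bar u\sqrt n\,\gamma^2)=o(n)$. So the full likelihood ratio is at most $e^{\epsilon n}$ with high probability under the true law.

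Run $\lfloor e^{2\epsilon n}\rfloor$ independent simulations and compute the Bayes labelling for each. By rejection sampling, they can be coupled so that with high probability one of them is a true sample. We obtain a list $\mathcal L$ whose best member has expected error at most (A.9), evaluated at the parameters of $V_1$, plus $O(\sqrt\delta)+o(1)$.

**Lemma 5.** *From the simple graph one can compute numbers $T(a)$, $a\in\mathcal L$, such that with high probability*

$$
\max_{a\in\mathcal L}\Big|T(a)-\cos\Big(\frac1n\sum_{j\in V_1}a_j\sigma_j\Big)\Big|\le C\sqrt\epsilon/\delta .
$$

Output the minimizer of $T$, with arbitrary labels on $V_2$. Its absolute overlap with $\sigma$ differs from the best in the list by a quantity that vanishes with $\epsilon$. Let $n\to\infty$, then $\epsilon\to0$, then $\delta\to0$. ∎

### Proof of Theorem 3

At a fixed point, put $Y=R-s$ and $z=\mathbb E\sqrt R$. Subadditivity of the square root gives

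$$
z-\sqrt s\le\mathbb E\sqrt Y\le\int\sqrt y\,\nu_\pi(dy)=\sqrt t\,z^2 .
$$

Hence either $z\le2\sqrt s$ or $z\ge t^{-1/2}-2\sqrt s$. Also $1-\kappa_\pi=(\rho/t)\,\mathbb E[Y/R]$.

In the first case, $Y/R\le\sqrt Y/(2\sqrt s)$ gives $1-\kappa_\pi=O(\sqrt s)$. In the second, the Cauchy–Schwarz inequality gives $\mathbb E[Y/R]\ge(\mathbb E\sqrt Y)^2/\rho$. Then $1-\kappa_\pi\ge t^{-2}-O(\sqrt s)\ge0.1$. For $t\le0.9$ the second case is impossible, since $z\le\sqrt\rho$.

Next use (2.2) with $f=\log$, together with $(x+t)\log(1+t/x)\ge t\log(t/x)$ and $\log(1+y)\le\sqrt y$. This gives

$$
\mathcal B(\pi)\le s\,\mathbb E\log R+t\,\mathbb E\log(t+R_1R_2R_3)-\tfrac23t\log t\le s\log\rho+\tfrac13t\log t+\sqrt t\,z^3 .
$$

The relative entropy of $G$ in Theorem 1, with respect to independent Poisson edges of rate $\rho p$, is $\mathbb E\log Z-N(\rho\log\rho-2t/3)+o(N)$. It is nonnegative, so $\Psi\ge\rho\log\rho-2t/3$. For $t\ge2.8>e$ and small $s$, no fixed point in the first case can therefore be a maximizer.

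By Fubini's theorem, for almost every $s$ the regular values of $t$ are dense. Let $t_c$ be the infimum of the regular $t\in[1/2,3]$ with $\kappa\le0.9$. Scale $(\alpha,\beta)$ so that $0.05J_E+0.95J_H=1$ at $t_c$. Since $J_H>J_E$, there is $c'>0$ such that $J\ge1+c'$ at regular points just below $t_c$. Also $J<1$ at regular points $t_2\ge t_c$ arbitrarily near $t_c$. Apply Theorem 2. ∎

## Appendix B

### Proof of Lemma 1

Pass to a subsequence on which $\mu$ converges, and fix $a\in(0,1]$. Colour each ordinary atom red with probability $h$. Let new red atoms arrive on each pair at times $u\in[0,a]$, with intensity $ph(1-\tau)\,\mu(dw)\,du$.

For a set $\mathcal K$ of pairs, let $G_u^{\mathcal K}$ be $G$ together with the arrivals on $\mathcal K$ up to time $u$. In this model, red atoms on $\mathcal K$ have weight $w+u$. We obtain $G^h$ by adding all remaining arrivals, forgetting colours, and adding further uniform noise. So $G\to G_u^{\mathcal K}\to G^h$ is a Markov chain, and (A.2) gives

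$$
\mathbb E\big[(Y_e(G_u^{\mathcal K})-Y_e^h)^2\mid G^h\big]\le\mathbb E\big[(Y_e-Y_e^h)^2\mid G^h\big].\tag{B.1}
$$

This remains true if $\mathcal K$ is a function of $G^h$.

Following $\log Z$ in time gives

$$
\log\frac{Z(G_a^{\mathcal K})}{Z(G)}=\sum_{\text{arrivals }(e,w,u)\text{ on }\mathcal K}\log\big(w+u+Y_e(G_{u-}^{\mathcal K})\big)+\int_0^aV_u\,du .
$$

Here $V_u$ is the posterior mean of the sum of $1/(w+u)$ over red dyadic atoms on $\mathcal K$. For fixed $\mathcal K$, each of the following holds up to an error $O(h^2N)$, with probability $1-O(e^{-n^{1.4}})$.

- *The left side is constant.* It depends on a Poisson process with mean size $O(N/h)$. While the size is of that order, one point changes it by $O(\log n)$. Apply McDiarmid's inequality given the size, and a Poisson tail bound.
- *The integral is constant.* By Jensen's inequality, it inherits the exponential moment bounds of a Poisson sum with $O(N)$ bounded terms.
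- *The sum equals its compensator.* On the same size event, the jumps are $O(\log n)$ and have total rate $O(N)$, so Freedman's inequality applies.

Consider the at most $4^n$ sets $\mathcal K$ of pairs between two disjoint vertex sets. With high probability, simultaneously for all of them, the compensator

$$
ph(1-\tau)\sum_{e\in\mathcal K}\int_0^a\!\!\int\log\big(w+u+Y_e(G_u^{\mathcal K})\big)\,\mu(dw)\,du
$$

is within $o(hN)$ of a constant depending on $\mathcal K$.

Put $f_a(y)=\int\phi_a(w+y)\,\mu(dw)$. Replacing $Y_e(G_u^{\mathcal K})$ by $Y_e^h$ turns the double integral into $f_a(Y_e^h)$. Apply (B.1) to the set $\mathcal K$ for which the resulting sum is farthest from its constant. This set is a function of $G^h$. We obtain constants $c_{\mathcal K}$ with

$$
\max_{\mathcal K}\Big|\sum_{e\in\mathcal K}f_a(Y_e^h)-c_{\mathcal K}\Big|=o_P(n^2).
$$

By exchangeability and uniform integrability, we may take $c_{\mathcal K}=|\mathcal K|\,\mathbb Ef_a(Y^h)$. Thus the centred matrix $(f_a(Y^h_{ij}))$ has cut norm $o_P(n^2)$.

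This property of a function is preserved by linear combinations and uniform limits. For $0<a<1$, it therefore holds for

$$
\partial_a^2f_a(y)=\int_0^\infty e^{-\theta(a+y)}\,\mathbb Ee^{-\theta S}\,d\theta .
$$

A signed measure annihilating these functions has zero Laplace transform, so they span a dense subspace of $C_0[0,\infty)$. The property thus holds on all of that space. The counting lemma for dense weighted graphs (Lovász and Szegedy, 2006) and exchangeability now give

$$
\mathbb E\prod_l\varphi_l(Y^h_{e_l})-\prod_l\mathbb E\varphi_l(Y^h)\to0
$$

for distinct pairs $e_l$ and functions $\varphi_l\in C_0[0,\infty)$. Finally, $Y_e^h-Y_e\to0$ in probability. ∎

### Proof of Lemma 2

Adding atoms one at a time, it suffices to show that $Y_e(G+A)-Y_e(G)\to0$ whenever $A$ and the further edge $e$ form a planar bipartite graph. By exchangeability, we may replace $A$ by a uniformly random copy $A'$ that fixes the ends of $e$.

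Write $G=G^{-h}+\Delta$, where $\Delta$ is independent Poisson noise of intensity $ph(1-\tau)\mu$ per pair. The likelihood ratio of $\Delta+A'$ to $\Delta$ is the number of rooted copies of $A$ divided by its mean. Its variance is

$$
O\Big(\max_{\emptyset\ne B\subseteq A}n^{-v(B)}(hp)^{-|B|}\Big),
$$

where $v(B)$ counts the vertices of $B$ outside $e$. Euler's bound for the planar bipartite graph $B+e$ gives $|B|\le2v(B)-1$. So the variance tends to zero.

Hence $Y_e(G+A')-Y_e^{-h}$ has asymptotically the same law as $Y_e(G)-Y_e^{-h}$. The latter tends to zero by stability. ∎

### Proof of Lemma 3

Put $\ell(a,b)=a\log(a/b)-a+b$. The relative entropy between point processes with predictable rates $\lambda,\lambda'$ is $\mathbb E\int\sum\ell(\lambda,\lambda')\,du$ (see Brémaud, 1981). We show that each assertion holds for all but a vanishing fraction of $u\in[0,\bar u-1]$.

(a) Unrevealed probe times are conditionally uniform. So each rate equals $\mathbb E[M\mid\mathcal F_u]/\bar u$, where $M$ counts the corresponding probes in $(\bar u,2\bar u]$. The rates are therefore martingales.

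Let $\Theta(u)=\sum\mathbb E\Lambda(\lambda(u))$, summed over all probe types. The expected relative entropy of the probes in $(u,u+1]$ from the process with frozen rates is at most $\Theta(u+1)-\Theta(u)$. The total mean rate is $O(\sqrt n)$, so Jensen's inequality gives $\Theta(\bar u)-\Theta(0)=O(\sqrt n\log n)=o(\bar u)$. Pinsker's inequality proves (a).

(c) This follows by telescoping $\mathbb Ex_j^2\le1$ over time.

(b) Split the triangles into a Poisson process at the minimum of their two rates and an *excess* process. The latter has mean size $O(\gamma N)$. Let $U$ list the labels, the excess triangles and the objects on multiple pairs, with probes recorded only as dyadic edges. Its entropy is $O(n^{5/4}\log n)$.

Let $\lambda$ be the rates in the coarse filtration, and $\lambda^U$ the rates when $U$ is also known. The entropy formula gives

$$
\int_0^{\bar u}\sum\mathbb E\ell(\lambda^U,\lambda)\,du\le H(U).
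$$

For most $u$, the integrand is thus at most $n^{0.4}$. Since $\ell(a,b)\ge(\sqrt a-\sqrt b)^2$, the Cauchy–Schwarz inequality gives $\sum\mathbb E|\lambda^U-\lambda|=o(\sqrt n)$.

Formula (A.7) also holds given $U$. So the conditional means of $(X_e)$ with and without $U$ differ by $o(N)$ in expected $\ell^1$ norm. By Jensen's inequality, the same holds for every intermediate $\sigma$-field. These include both versions of $\mathcal F_u$, with or without the labels. This proves (b).

(d) Another intermediate $\sigma$-field adds to the coarse data the labels, the excess triangles and the multiplicities of all pairs. Subtracting known objects leaves $G_1=G_0+\Delta$. Here $G_0$ is the model of Theorem 1 at the minimum rates, and $\Delta$ is dyadic noise with known rates $O(pn^{-0.1})\le ph$.

The sequence $G_0$ is stable, so (A.2) gives $\mathbb E(Y_e(G_1)-Y_e(G_0))^2\to0$ uniformly in $e$. By (A.1),

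$$
\mathbb E\sum_{x\in G_0}|m_x(G_1)-m_x(G_0)|=o(N).
$$

Only $o(N)$ edges, on average, lie outside $G_0$ or on multiple pairs. Hence the matrix $(1_{e\in\mathcal E}f(b_e))$ is within $o_P(N)$, in entrywise $\ell^1$ norm, of the matrix in Theorem 1(b) for $G_0$ and the function $m\mapsto f(tm/s)$. That theorem now gives (A.8). ∎

### Proof of Lemma 4

**Expansion.** First suppose that we observe the multiset $W$ of covered vertices, which has $O_P(\sqrt n)$ points. Up to a factor free of $\zeta$, its likelihood is

$$
\exp\Big(-\text{total rate}+\zeta\beta\gamma\sum_{j\in W}x_j\Big)\,\mathcal Z_W\big(\zeta(\alpha-\beta)\gamma\big),
$$

where

$$
\mathcal Z_W(z)=\sum_{\text{matchings of }W}\ \prod_{jk\text{ matched}}b_{jk}\prod_{j\text{ unmatched}}\tilde se^{zx_j}.
$$

The ratios $r_j(W)=\mathcal Z_W/\mathcal Z_{W-j}$ satisfy the Heilmann–Lieb recursion

$$
r_j(W)=\tilde se^{zx_j}+\sum_k b_{jk}/r_k(W-j).\tag{B.2}
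$$

By induction, $\operatorname{Re}r_j\ge c>0$ for complex $|z|\le1$. So $\log r_j$ is analytic with bounded imaginary part, and its first three derivatives are bounded on $|z|\le1/2$. Thus deleting a point changes $(\log\mathcal Z_W)'$ by $O(1)$, and $(\log\mathcal Z_W)'''=O(|W|)$.

Under $P_0$, the log-likelihood ratio $L$ of $P_\zeta$ to $P_0$ is therefore

$$
L(\zeta)=\zeta\Xi+\tfrac12\zeta^2L''(0)+O_P(\gamma),\qquad\Xi=L'(0).
$$

By (A.8),

$$
L''(0)=(\alpha-\beta)^2\,p\,(\log\mathcal Z_W)''(0)-J_HQ+o(1).\tag{B.3}
$$

**Local limit.** Pass to a subsequence on which the empirical law of $x$ converges. Define two random weighted trees, whose vertices carry independent marks with that limiting law.

- The root of $\mathcal T_0$ has Poisson children with intensity $\rho r\,\pi(dr)$ and edge weights $t/r$. Each child roots a copy of $\mathcal T_1$.
- The tree $\mathcal T_1$ is a copy of $\mathcal T_0$ whose root, with probability $t/\rho$, gets one more child. That edge has weight $t/R$, and the child roots a copy of $\mathcal T_0$.

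Under $P_0$, the marked graph on $W$ converges locally, in probability, to $\mathcal T_1$. To see this, note from (A.8) that all but $o(n)$ vertices are covered by pairs at rate $(t+o(1))p$. The weight of such a pair is asymptotically distributed as $t/R$. This accounts for the extra child.

Now explore from a point $j$ of $W$. By Mecke's formula, the other objects form an independent Poisson process, so each neighbour $k$ appears at its covering rate. Apply (A.8) with $a_k$ proportional to that rate times the mean of a test function of the exploration from $k$. Treat the partner of $j$ in the same way. Induction on the depth gives the stated law from all but $o(n)$ starting vertices. By the codegree bound, an exploration of fixed depth closes a cycle, or meets a second exploration, with probability $o(1)$. The second moment method gives convergence in probability.

**The second derivative.** For real $z$, (B.2) is monotone. So $1/r_j$ lies between the values obtained by truncating a tree neighbourhood at depths $d$ and $d+1$.

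On $\mathcal T_1$ these two values merge as $d\to\infty$, by the following argument of Alberici and Contucci (2014). Multiply all vertex weights by $\theta$. The expected difference is analytic and locally bounded on $\operatorname{Re}\theta>0$. It tends to zero for large real $\theta$, where (B.2) contracts in mean. By Vitali's theorem it tends to zero at $\theta=1$, where the difference has a fixed sign.

Writing $o$ for the root, we conclude that for real $z$

$$
p\,(\log\mathcal Z_W)'(z)=p\sum_{j\in W}\frac{x_j\tilde se^{zx_j}}{r_j(W)}\ \longrightarrow\ \rho\,\mathbb E\frac{x_ose^{zx_o}}{r_o(z)} .
$$

These functions and their truncations are analytic and uniformly bounded with high probability, so their derivatives at $0$ converge too.

On a truncated tree, the derivative at $0$ of $se^{zx_o}/r_o(z)$ is $\sum_kx_k\operatorname{Cov}(o\text{ unmatched},k\text{ unmatched})$. The marks are centred, independent, and independent of the tree. After multiplying by $x_o$, only $k=o$ contributes to the expectation.

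At $z=0$, the recursion preserves the law $\pi$ at roots of $\mathcal T_0$ and the law $r\pi(dr)/\rho$ at roots of $\mathcal T_1$. This follows from the fixed point equation and (2.2). Since boundary values are forgotten, $r_o(0)$ has law $r\pi(dr)/\rho$. Hence

$$
p\,(\log\mathcal Z_W)''(0)\to Q\,\mathbb E\Big[R\cdot\frac sR\Big(1-\frac sR\Big)\Big]=Q(1-\kappa)\frac{st}\rho .
$$

By (B.3), $L''(0)\to-JQ$.

**Normality.** We have $\mathbb E_0e^{L(\zeta)}=1$. Also $\mathbb E_0e^{2L(\zeta)}=O(1)$, since this holds even when all link objects are observed. So $\Xi$ is tight, and every limit satisfies $\mathbb Ee^{\zeta\Xi}=e^{\zeta^2JQ/2}$ for all $\zeta$. Thus $\Xi$ is asymptotically normal with variance $JQ$. Its mean is $0$ under $P_0$ and, by change of measure, $\pm JQ$ under $P_{\pm1}$. Finally, $L(1)-L(-1)=2\Xi+o_P(1)$.

**Coarse and fine data.** There are $O_P(1)$ overlapping link objects and $O_P(1)$ multiple pairs inside $W$. The fine likelihood is obtained by factoring out the listed objects and forbidding the multiple pairs. Compare it and the likelihood of $W$ with the expression in which all affected points are deleted. The deletion bound shows that their log-likelihood ratios differ by $O_P(\gamma)$.

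For the same reason, $\Xi$ is within $O_P(\gamma)$ of a function of the coarse data. The coarse likelihood ratio is the conditional expectation of the fine one. By uniform integrability, it has the same expansion. ∎

### Proof of Lemma 5

For $a\in\mathcal L$ and $w\in V_2$, put $\xi_w=\gamma\sum_{j\in V_1}a_jN_{wj}$, where $N_{wj}$ counts the objects covering $wj$. Condition on the labels, the list, and the objects in $V_1$. In doing so, record the bases of triangles with apex in $V_2$ only as dyadic edges.

Let $ps'_{jk}$ be the resulting dyadic rate. Each such edge $jk$ independently has apex $w$ with probability $p^t_{wjk}/(ps'_{jk})$. All other objects meeting $V_2$ remain Poisson. So $\xi_w$ is a sum of independent contributions of size $O(\gamma)$.

By Chernoff's bound and a union bound over cuts, the matrix of dyadic counts in $V_1$ is within $o(N)$ of its mean in cut norm, with high probability. The labels in $V_1$ and in $V_2$ each sum to $o(n)$. Uniformly in $a$ and $w$, it follows that

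$$
\mathbb E\xi_w=c(a)+\sigma_w(\alpha s+\beta t)\frac1n\sum_ja_j\sigma_j+o(1),
$$

$$
\operatorname{Var}\xi_w=v(a)+o(1),\qquad v(a)=(1-\delta)\rho+t\Big(\frac1n\sum_ja_j\Big)^2,
$$

where $c(a)$ does not depend on $w$.

Put $\theta=1/(\alpha s+\beta t)$ and

$$
T(a)=e^{\theta^2v(a)/2}\,\Big|\frac1{|V_2|}\sum_{w\in V_2}e^{i\theta\xi_w}\Big| .
$$

By the central limit theorem, replacing the average by its conditional mean gives $\cos(n^{-1}\sum_ja_j\sigma_j)+o(1)$.

The average depends on $O(N)$ independent choices, each of which changes it by $O(\gamma/(\delta n))$. As in Lemma 1, McDiarmid's inequality bounds the probability of a deviation $\eta$ by $Ce^{-c\eta^2\delta^2n}$. Take $\eta=C\sqrt\epsilon/\delta$ and a union bound over $\mathcal L$.

Finally, replace $N_{wj}$ by $\min(N_{wj},1)$, so that $T$ depends only on the simple graph. This changes every $T(a)$ by $O_P(\gamma)$. ∎
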